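\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\RR}{\boldsymbol{\rho}_{\mathbf{ss}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Pairwise Limits on Noise Attenuation in\\ Monotone Cyclic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how steady-state variance can be divided among the subsystems of a feedback loop. Consider a stationary cyclic network of scalar subsystems with decay rates $a_i$, smooth monotone Lipschitz couplings, independent unit white noises, and finite variances $V_i$. We prove that every pair of subsystems satisfies $1/V_i+1/V_j\le 2(a_i+a_j)$. Hence at most one subsystem has a smaller variance than it would have in isolation. The bound is sharp for every network size when the remaining parameters are free. Cycles are the only strongly connected graphs on which no stable linear network can attenuate two subsystems. We also prove a pairwise inequality for stationary birth--death rings with unit births, linear degradation and monotone production rates. It shows that at most one species is sub-Poissonian, which establishes the monotone case of a conjecture of Yan, Hilfinger, Vinnicombe and Paulsson, for all ring lengths and copy numbers.
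\end{abstract}

\allowdisplaybreaks

\section{Introduction}

Chains of first-order subsystems closed by an inhibitory link are standard models of gene regulation and metabolic control. Their stability is described by the secant criterion \cite{Tyson,Arcak}, and their deterministic dynamics are essentially planar when the couplings are monotone \cite{MPS}. Siami and Motee \cite{SM} studied the linear version under white noise. They bounded its $\mathcal H_2$-norm by spectral quantities and found a regime in which the total variance grows quadratically with the network size. Their lower bound is proportional to the smallest eigenvalue of the output weight, so it vanishes as soon as one subsystem is left out of the output. Yet a loop is usually built to protect a few of its variables. This leads to the question studied here: how many subsystems can benefit from closing the loop, and what does each of the others pay?

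The closest earlier work concerns stochastic reaction networks. Yan, Hilfinger, Vinnicombe and Paulsson \cite{Yan} conjectured several tradeoffs among components that control each other's production. One says that no network can bring all of its components below the Poisson level. A much stronger one says that, in a ring, suppressing one component forces all the others above that level. The first conjecture was addressed through information flows by Ripsman, Kell and Hilfinger \cite{RKH}. It was treated rigorously by Anderson, who also studied structurally balanced networks and bursty production \cite{And1,And2}. The general tradeoff in these works involves all components at once. A negative loop is not structurally balanced, and for such a loop of length $n$ the general tradeoff still allows $n-1$ suppressed components. We know of no earlier proof that lowers this number to one for loops of arbitrary length, even in the linear model of \cite{SM}.

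We first prove a variance inequality for any $k$ coordinates of a $k$-cooperative system with additive white noise. For monotone cyclic networks it gives a sharp tradeoff between any two subsystems, and lower bounds on the performance measure of \cite{SM} for singular diagonal weights. We show that no other strongly connected graph limits all stable linear networks to one attenuated subsystem. We then prove the qualitative ring conjecture of \cite{Yan} for the exact jump process with unit births and monotone rates. The conjecture as posed also allows non-monotone rates, about which we make no claim.

The proofs draw on several known ideas: positivity of compound matrices \cite{Muld,WM}, the comparison of volume growth with signal power in control over noisy channels \cite{BMF}, the comparison of a path law with a time-reversed one \cite{LS}, and the counting of sign changes in cyclic systems \cite{MPS}. The main new step for jump processes is to reverse time in only two subsystems. The resulting system is not causal, but the sign of the loop forces it to have at most one solution.

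Throughout, $\N=\{0,1,2,\ldots\}$, $\E$ denotes expectation, and indices on a cycle are read modulo $n\ge2$. For $U\subseteq\{1,\ldots,n\}$, we write $x_U$ and $M_{UU}$ for the corresponding subvector and principal submatrix. A matrix is Metzler if its off-diagonal entries are nonnegative. The semidefinite order is denoted by $\preceq$.

\section{Problem Formulation}

Consider the network
\begin{equation}
dx=f(x)\,dt+dW, \label{sys}
\end{equation}
where $W$ is a standard Brownian motion in $\R^n$ and $f$ is continuously differentiable with bounded Jacobian $J(x)$. We assume that $x$ is a stationary solution with finite second moments, and we set
\[
m_i=\E[x_i],\qquad V_i=\E[(x_i-m_i)^2],\qquad a_i=-\E[J_{ii}(x)].
\]
For a weight $Q\succeq0$, the performance measure is
\[
\RR(Q)=\E\big[(x-m)^{\T}Q(x-m)\big].
\]
When $f(x)=Ax$ with $A$ Hurwitz, this is the squared $\mathcal H_2$-norm used in \cite{SM}, and $a_i=-A_{ii}$. An isolated subsystem $dx_i=-a_ix_i\,dt+dW_i$ with $a_i>0$ has variance $1/(2a_i)$. We therefore regard $1/(2V_i)$ as the effective damping of subsystem $i$ inside the network.

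\begin{definition}
The \emph{damping gain} of subsystem $i$ is
\[
\Delta_i:=\frac{1}{2V_i}-a_i .
\]
The subsystem is \emph{attenuated} if $\Delta_i>0$.
\end{definition}

We need some standard facts about compound matrices \cite{Muld,WM}. The matrix $\Phi^{(k)}$ consists of all $k\times k$ minors of $\Phi$ and is indexed by $k$-element sets. If $\dot\Phi=B(t)\Phi$, then
\begin{equation}
\frac{d}{dt}\Phi^{(k)}=B^{[k]}(t)\,\Phi^{(k)}, \label{compound}
\end{equation}
where the additive compound $B^{[k]}$ has the following entries. The diagonal entry at $U$ is $\sum_{i\in U}B_{ii}$. If $U\setminus U'=\{i\}$ and $U'\setminus U=\{j\}$, the entry at $(U,U')$ is $(-1)^{p+p'}B_{ij}$, where $p$ and $p'$ are the positions of $i$ in $U$ and of $j$ in $U'$ in increasing order. All other entries vanish. The eigenvalues of $B^{[k]}$ are the sums of $k$ eigenvalues of $B$. Following \cite{WM}, we call \eqref{sys} \emph{$k$-cooperative} if $J^{[k]}(x)$ is Metzler for every $x$.

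We seek constraints on the damping gains that follow from the sign pattern of $J$ alone, and then their counterparts when the disturbances come from random births and deaths.

\section{The Main Result}

In a $k$-cooperative network, no group of $k$ subsystems can gain damping in total, whatever happens to the rest of the network.

\begin{theorem}\label{thm:main}
Suppose that \eqref{sys} is $k$-cooperative and satisfies the assumptions above. Then every set $U$ of $k$ subsystems satisfies
\begin{equation}
\sum_{i\in U}\Delta_i\le0 . \label{main}
\end{equation}
\end{theorem}

\begin{proof}
We use Girsanov's theorem, which applies to Lipschitz drifts \cite[Sec.~3.5]{KS}. It shows first that the law of $x(1)$, which is the stationary law, has a density. In particular $V_i>0$. Let $\Lambda$ be diagonal, with $\Lambda_{ii}=1/V_i$ for $i\in U$ and $\Lambda_{ii}=0$ otherwise. Put $u(x)=\Lambda(x-m)$ and $Z(t)=W(t)-\int_0^tu(x(s))\,ds$. Then
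\begin{equation}
x(t)=x(0)+\int_0^t(f+u)(x(s))\,ds+Z(t). \label{tilted}
\end{equation}
Write $x(0)=(y,z)$, where $y=x_U(0)$ and $z$ collects the other coordinates.

Fix $T>0$, the vector $z$ and a continuous path $Z$. Equation \eqref{tilted} defines a $C^1$ map $\Psi:y\mapsto x_U(T)$ of $\R^k$ to itself. Its derivative is $\Phi(T)_{UU}$, where
\[
\dot\Phi=\big(J(x(t))+\Lambda\big)\Phi,\qquad \Phi(0)=I .
\]
Since $\Lambda$ is diagonal, $(J+\Lambda)^{[k]}$ is Metzler. By \eqref{compound}, all entries of $\Phi^{(k)}(t)$ are nonnegative. Dropping the off-diagonal terms in the equation for its $(U,U)$ entry gives
\begin{equation}
\det D\Psi(y)\ \ge\ \exp\int_0^T\sum_{i\in U}\Big(J_{ii}(x(t))+\frac1{V_i}\Big)dt . \label{volume}
\end{equation}
As $J$ is bounded, $D\Psi$ is bounded and its determinant is bounded away from zero, uniformly in $y$. Hence $(D\Psi)^{-1}$ is bounded. By Hadamard's theorem \cite[Sec.~5.3]{OR}, a $C^1$ map of $\R^k$ with this property is a diffeomorphism.

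Now let $\tilde\Prob$ have density
\[
L_T=\exp\Big(\int_0^Tu(x)^{\T}dW-\frac12\int_0^T\|u(x)\|^2dt\Big)
\]
with respect to the original probability $\Prob$. Under $\tilde\Prob$, the law of $x(0)$ is unchanged, and $Z$ is a Brownian motion on $[0,T]$ independent of $x(0)$. Let $\pi(y|z)$ be the conditional density of $y$ given $z$, and let $G$ be the standard Gaussian density on $\R^k$. Conditioning on $(z,Z)$ and changing variables by $\Psi$, we obtain
\begin{equation}
\tilde\E\left[\frac{G(x_U(T))\det D\Psi(y)}{\pi(y|z)}\right]\le1 . \label{mass}
\end{equation}
Define
\begin{align*}
\phi(x)&=\sum_{i\in U}\Big(J_{ii}(x)+\frac1{V_i}\Big)-\frac12\|u(x)\|^2,\\
R_T&=\frac{G(x_U(T))}{\pi(y|z)}\exp\Big(\int_0^Tu(x)^{\T}dW+\int_0^T\phi(x)\,dt\Big).
\end{align*}
Then \eqref{volume} and \eqref{mass} give $\E[R_T]\le1$. By Markov's inequality,
\begin{equation}
\Prob\big(T^{-1}\log R_T>\epsilon\big)\le e^{-\epsilon T}\qquad\text{for every }\epsilon>0. \label{markov}
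\end{equation}

The variables $\log G(x_U(T))$ and $\log\pi(y|z)$ are almost surely finite, and their laws do not depend on $T$. The stochastic integral has mean zero and variance $O(T)$. By the ergodic theorem, $T^{-1}\log R_T$ therefore converges in probability to a random variable $\bar\phi$ with $\E[\bar\phi]=\E[\phi(x)]$. Inequality \eqref{markov} forces $\bar\phi\le0$ almost surely. Finally, $\E\|u(x)\|^2=\sum_{i\in U}1/V_i$, so $\E[\phi(x)]=\sum_{i\in U}\Delta_i$.
\end{proof}

\begin{remark}\label{rem:cases}
Every network is $n$-cooperative. For $k=n$, \eqref{main} is the familiar consequence of entropy balance and the Cram\'er--Rao inequality, and it is the additive-noise analogue of the whole-network tradeoff in \cite{RKH,And1}. The content of Theorem~\ref{thm:main} lies in smaller values of $k$. For example, if all off-diagonal entries of $J$ are nonpositive, the substitution $x_i\mapsto(-1)^ix_i$ makes the network $(n-1)$-cooperative \cite{WM}. Such a mutually inhibitory network has at least two subsystems that are not attenuated, on any graph.
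\end{remark}

For linear networks there is an independent algebraic proof.

\begin{corollary}
Suppose that $A$ is Hurwitz, $A^{[k]}$ is Metzler, and $AP+PA^{\T}+I=0$. Then every $k$-element set $U$ satisfies
\[
\sum_{i\in U}\frac1{P_{ii}}\le-2\sum_{i\in U}A_{ii}.
\]
\end{corollary}

\begin{proof}
Take $\Lambda$ as above, with $V_i=P_{ii}$, and put $B=A+\Lambda$ and $S=\sum_{i\in U}1/P_{ii}$. Then
\[
BP+PB^{\T}=P\Lambda^2P-(I-P\Lambda)(I-P\Lambda)^{\T}\preceq P\Lambda^2P .
\]
Thus the symmetric part of $P^{-1/2}BP^{1/2}$ is at most $\frac12P^{1/2}\Lambda^2P^{1/2}$, a positive semidefinite matrix of trace $S/2$. Compressing to a complex invariant subspace of dimension $k$ shows that every eigenvalue of $B^{[k]}$ has real part at most $S/2$. By Perron--Frobenius theory, the Metzler matrix $B^{[k]}$ has a real eigenvalue no smaller than its diagonal entry $S+\sum_{i\in U}A_{ii}$. The claim follows.
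\end{proof}

\section{Cyclic Dynamical Networks}

We now specialize \eqref{sys} to
\begin{equation}
dx_i=\big(-a_ix_i+g_i(x_{i-1})\big)dt+dW_i,\qquad i=1,\ldots,n, \label{ring}
\end{equation}
where $a_i>0$ and each $g_i$ is a monotone $C^1$ function with bounded derivative. Set $\sigma_i=1$ if $g_i$ is nondecreasing and $\sigma_i=-1$ otherwise. The \emph{sign of the loop} is $\sigma=\sigma_1\cdots\sigma_n$. The networks of \cite{SM} are the linear negative loops, with $g_1(x_n)=-c_nx_n$ and $g_i(x_{i-1})=c_{i-1}x_{i-1}$ for $i\ge2$, where all $c_i>0$. No secant condition is imposed on \eqref{ring}, so the noise-free nonlinear network may oscillate.

\begin{theorem}\label{thm:ring}
Every stationary solution of \eqref{ring} with finite second moments satisfies
\begin{equation}
\frac1{V_i}+\frac1{V_j}\le2(a_i+a_j)\qquad\text{for all }i\ne j. \label{pair}
\end{equation}
In particular, at most one subsystem is attenuated. Moreover, fix $n$, two indices $i\neq j$, and the rates $a_i,a_j$. Then every positive pair $(V_i,V_j)$ giving equality in \eqref{pair} is a limit of variance pairs of stable linear negative loops of size $n$ with these two rates.
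\end{theorem}

\begin{proof}
Changing the signs of coordinates affects neither the $V_i$ nor $\sigma$. We may thus assume that $g_2,\ldots,g_n$ are nondecreasing and $\sigma g_1'\ge0$. If $\sigma=1$, then $J$ is Metzler, and Theorem~\ref{thm:main} with $k=1$ gives $\Delta_i\le0$ for all $i$. If $\sigma=-1$, each nonzero off-diagonal entry of $J^{[2]}$ equals either $g_l'$ with $l\ge2$ or $-g_1'$. Hence $J^{[2]}$ is Metzler, and Theorem~\ref{thm:main} gives $\Delta_i+\Delta_j\le0$. In both cases \eqref{pair} follows.

For sharpness, write $a=a_i$ and $b=a_j$. The pairs giving equality are
\begin{equation}
(V_i,V_j)=\frac{1}{2(a+b)}\big(1+\theta,\ 1+\theta^{-1}\big),\qquad\theta>0. \label{curve}
\end{equation}
For $\kappa,M>0$, take $g_i(v)=-\theta\kappa v$ and $g_j(v)=\kappa v$. For $l\ne i,j$, take $a_l=M$ and $g_l(v)=Mv$. With $h(s)=M/(s+M)$, the characteristic polynomial is $(s+M)^{n-2}\chi_M(s)$, where
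\[
\chi_M(s)=(s+a)(s+b)+\theta\kappa^2h(s)^{n-2}.
\]
Let $\chi(s)=(s+a)(s+b)+\theta\kappa^2$. On the closed right half-plane we have $|h|\le1$, $|1-h|\le|s|/M$, and $|\chi|\ge\epsilon(1+|s|^2)$ for some $\epsilon>0$. Hence $\chi_M/\chi\to1$ uniformly there, and the network is stable for large $M$.

The transfer functions to $x_i$ from the noises at $i$ and $j$ are $(s+b)/\chi_M$ and $-\theta\kappa h^p/\chi_M$, where $p$ is the number of subsystems between $j$ and $i$. Every other noise reaches the equation of $x_i$ or $x_j$ through a filter of gain $O(1/M)$, so it contributes $O(M^{-2})$ to $V_i$. The squared $\mathcal H_2$-norms of $s/\chi$ and $1/\chi$ are $1/(2(a+b))$ and $1/(2(a+b)\chi(0))$. By dominated convergence, and by the same argument for $x_j$, as $M\to\infty$,
\[
V_i\to\frac1{2(a+b)}\Big(1+\frac{b^2+\theta^2\kappa^2}{ab+\theta\kappa^2}\Big),\qquad
V_j\to\frac1{2(a+b)}\Big(1+\frac{a^2+\kappa^2}{ab+\theta\kappa^2}\Big).
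\]
Letting $\kappa\to\infty$ gives \eqref{curve}.
\end{proof}

Suppose that one subsystem gains damping $t>0$. The whole-network inequality of Remark~\ref{rem:cases} says that the other $n-1$ subsystems lose at least $t$ in total. Theorem~\ref{thm:ring} says that \emph{each of them} loses at least $t$. The total loss is therefore at least $(n-1)t$ and grows with the length of the loop. This yields performance limits that remain informative for partial outputs.

\begin{corollary}\label{cor:perf}
Under the assumptions of Theorem~\ref{thm:ring}, let $Q$ be diagonal with entries $q_l\ge0$. Then
\begin{equation}
\RR(Q)\ \ge\ \min_i\ \inf_{0\le t<\min_{l\ne i}a_l}\bigg\{\frac{q_i}{2(a_i+t)}+\sum_{l\ne i}\frac{q_l}{2(a_l-t)}\bigg\}. \label{perf}
\end{equation}
If $q_l=0$ outside a pair $\{i,j\}$, then
\begin{equation}
\RR(Q)\ \ge\ \frac{(\sqrt{q_i}+\sqrt{q_j})^2}{2(a_i+a_j)}, \label{perf2}
\end{equation}
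and the right side is the infimum of $\RR(Q)$ over stable linear negative loops of size $n$ with the given $a_i$ and $a_j$.
\end{corollary}

\begin{proof}
Choose $i$ with the largest damping gain and put $t=\max\{\Delta_i,0\}$. Then $\Delta_i\le t$, and $-a_l<\Delta_l\le-t$ for $l\ne i$. This gives \eqref{perf}. Inequality \eqref{perf2} follows from \eqref{pair} by the Cauchy--Schwarz inequality. Its right side is the infimum of $q_iV_i+q_jV_j$ along \eqref{curve}.
\end{proof}

For the single output $y=x_n$, whose variance is bounded from above in \cite[Cor.~2]{SM}, we obtain $V_n>1/\big(2(a_n+\min_{l<n}a_l)\big)$. Thus the slowest other subsystem limits what the loop can achieve, wherever it is located.

The limit of one attenuated subsystem characterizes the cyclic topology. Let $\mathcal G$ be a digraph on $n\ge 2$ vertices without self-loops or parallel edges. By a \emph{linear network on $\mathcal G$} we mean \eqref{sys} with $f(x)=Ax$, where $A$ is Hurwitz with negative diagonal, and where for $i\ne j$ we have $A_{ij}\ne0$ exactly when $j\to i$ is an edge.

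\begin{theorem}\label{thm:graph}
Let $\mathcal G$ be strongly connected. Every linear network on $\mathcal G$ has at most one attenuated subsystem if and only if $\mathcal G$ is a directed cycle.
\end{theorem}

\begin{proof}
Sufficiency is contained in Theorem~\ref{thm:ring}. Suppose that $\mathcal G$ is not a directed cycle, and let $C$ be a shortest directed cycle in it. Then $C$ has no chord, so some vertex lies outside $C$. By strong connectivity, there is a path that leaves $C$ at a vertex $v$, visits one or more distinct vertices outside $C$, and returns to $C$, possibly at $v$. Let $w$ be one of these outside vertices. Closing the path along $C$ gives a second cycle $C'$. The only directed cycles in $C\cup C'$ are $C$ and $C'$, and both contain $v$.

Set $A_{vv}=A_{ww}=0$ and let all other diagonal entries be $-1$. Choose weights on $C\cup C'$ whose products along $C$ and $C'$ are $-\epsilon$ and $-\epsilon^2$, and give the remaining edges weight zero. Then
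\[
\det(sI-A)=s^2(s+1)^{n-2}+\epsilon s(s+1)^{n-1-|C|}+\epsilon^2(s+1)^{n-|C'|}.
\]
As $\epsilon\downarrow0$, all but two roots tend to $-1$. The other two are $\epsilon(\zeta+o(1))$, where $\zeta^2+\zeta+1=0$. Fix $\epsilon$ small enough that $A$ is Hurwitz. Now set $A_{vv}=A_{ww}=-\eta$ and give the remaining edges weight $\eta$. For small $\eta>0$ this is a linear network on $\mathcal G$, and its variances have finite positive limits as $\eta\downarrow0$. Hence $\Delta_v>0$ and $\Delta_w>0$ for small $\eta$.
\end{proof}

\section{Cyclic Reaction Networks}

In a biochemical loop the states are molecule counts, and the reactions themselves generate the noise. We consider the unit-birth ring of \cite{Yan}. It is the Markov chain on $\N^n$ with transitions
\begin{equation}
x\to x+e_i\ \text{ at rate }g_i(x_{i-1}),\qquad x\to x-e_i\ \text{ at rate }a_ix_i, \label{jump}
\end{equation}
where $e_i$ is the $i$th unit vector, $a_i>0$ and $g_i:\N\to[0,\infty)$. The Fano factor of species $i$ is $F_i=V_i/m_i$. It equals one when $g_i$ is a positive constant. For monotone $g_i$ we define $\sigma_i$ and $\sigma$ as before.

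\begin{theorem}\label{thm:jump}
Suppose that every $g_i$ is monotone. Let $x$ be a stationary, nonexplosive chain \eqref{jump} with positive means and finite second moments. Then
\begin{equation}
a_i(F_i-1)+a_j(F_j-1)\ge0\qquad\text{for all }i\ne j. \label{fano}
\end{equation}
In particular, if $F_i<1$ for one species, then $F_j>1$ for every other species.
\end{theorem}

\begin{proof}
We show that
\begin{equation}
\sum_{i\in U}a_i(F_i-1)\ge0\qquad\text{whenever}\qquad(-1)^{|U|}\sigma=-1. \label{parity}
\end{equation}
This gives \eqref{fano} by taking pairs when $\sigma=-1$ and singletons when $\sigma=1$. Fix such a set $U$ and a horizon $T>0$. We abbreviate $g_i(x_{i-1})$ to $g_i$.

\emph{Step 1: Flux balance.} On any time interval, the number of jumps of $x_i$ from $r$ to $r+1$ and the number from $r+1$ to $r$ differ by at most one. Their stationary rates are therefore equal:
\[
\E\big[g_i\mathbf 1_{\{x_i=r\}}\big]=a_i(r+1)\Prob(x_i=r+1).
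\]
Summing over $r$ with weights $1$ and $r$ gives $\E[g_i]=a_im_i$ and $\E[g_ix_i]=a_i\E[x_i(x_i-1)]$. Hence the function
\[
w_i(x)=\Big(\frac{g_ix_i}{m_i}+a_im_i\Big)-(g_i+a_ix_i)
\]
is integrable, and
\begin{equation}
\E[w_i(x)]=a_i(F_i-1). \label{wmean}
\end{equation}

\emph{Step 2: Reversing time in $U$.} A \emph{path} is a right-continuous map $x:[0,T]\to\N^n$ with finitely many jumps, each of the form $\pm e_i$ and located in $(0,T)$. We integrate over paths using counting measure for the initial state and the list of jump types, and Lebesgue measure for the ordered jump times. If $\pi$ is the stationary law, the chain has path density $p=\pi(x(0))\prod_ip_i$, where
\[
p_i=\prod_{\text{births of }i}g_i\ \prod_{\text{deaths of }i}a_ix_i(t-)\ \exp\Big(-\int_0^T(g_i+a_ix_i)\,dt\Big).
\]
Each factor in the two products is evaluated at the corresponding jump time $t$.

We now give each coordinate a reading direction, and rates for stepping up and down in that direction:
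\begin{equation}
\begin{array}{c|c|c|c}
 & \text{direction} & \text{up rate} & \text{down rate}\\ \hline
i\notin U & \text{from $0$ to $T$} & g_i & a_ix_i\\
i\in U & \text{from $T$ to $0$} & a_im_i & g_ix_i/m_i
\end{array} \label{rates}
\end{equation}
A birth read backward is a step down. For $i\in U$, the weight associated with these rates is thus
\[
\hat p_i=\prod_{\text{births of }i}\frac{g_i\,x_i(t)}{m_i}\ \prod_{\text{deaths of }i}a_im_i\ \exp\Big(-\int_0^T\Big(\frac{g_ix_i}{m_i}+a_im_i\Big)dt\Big).
\]
Let $\mu_i(r)=m_i^r/r!$. On paths with $p>0$, the ratios of the jump factors telescope, and
\begin{equation}
\frac{\hat p_i}{p_i}=\frac{\mu_i(x_i(0))}{\mu_i(x_i(T))}\exp\Big(-\int_0^Tw_i(x(t))\,dt\Big). \label{ratio}
\end{equation}
Define the boundary data $\beta(x)\in\N^n$ of a path by $\beta_i=x_i(T)$ for $i\in U$ and $\beta_i=x_i(0)$ for $i\notin U$. We claim that, for every $b\in\N^n$,
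\begin{equation}
\mathcal Z(b):=\int_{\{\beta(x)=b\}}\ \prod_{i\in U}\hat p_i\prod_{i\notin U}p_i\ \le\ 1 . \label{Z}
\end{equation}
This is not automatic, because coordinates that run in opposite directions do not form a Markov chain. We prove it in the next two steps.

\emph{Step 3: $\mathcal Z(b)$ is an expected number of solutions.} For each $i$, let $\Pi_i^+$ and $\Pi_i^-$ be Poisson point processes of unit intensity on $(0,T)\times(0,\infty)$, all independent. Almost surely, no two of their points have the same time coordinate. Given a path, call a point $(t,\vartheta)$ of $\Pi_i^+$ \emph{active} if $\vartheta$ is at most the up rate in \eqref{rates}, evaluated just before $t$ in the reading direction of $i$. Define active points of $\Pi_i^-$ in the same way, using the down rate. Call the path a \emph{solution} if each coordinate $i$, read in its own direction, steps up exactly at the active points of $\Pi_i^+$ and steps down exactly at the active points of $\Pi_i^-$.

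A solution with $\beta(x)=b$ is determined by its finite list of active points. We count these lists with the multivariate Mecke formula \cite[Thm.~4.4]{LP}. It states that the expected sum of a nonnegative function over tuples of distinct points of a Poisson process equals the integral, over deterministic tuples, of its expectation with those points added to the process. Fix the jump types and times of a path with $\beta(x)=b$. The added points must be active, so integrating over their heights gives the product of the rates at the jumps. No other point may be active, and the probability of this event is the exponential of minus the sum of the integrated rates. The product of these two quantities is the integrand in \eqref{Z}. Hence $\mathcal Z(b)$ is the expected number of solutions with boundary data $b$.

\emph{Step 4: There is at most one solution.} Let $x$ and $x'$ be solutions with the same boundary data, and put $\delta=x-x'$. Each $\delta_i$ is an integer-valued step function with jumps of size one, and it starts from zero in the reading direction of $i$. An \emph{excursion} of $\delta_i$ is a maximal interval on which $\delta_i\ne0$. The sign of $\delta_i$ is constant on each excursion.

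Consider an excursion of sign $\varepsilon$, and let $t$ be the endpoint at which it begins in the reading direction of $i$. Just before $t$ in that direction we have $x_i=x_i'$, and a point at time $t$ is active for exactly one of the two solutions. Coordinate $i-1$ does not jump at $t$ in either solution.
\begin{itemize}
\item If $i\notin U$, the two down rates agree, so the point belongs to $\Pi_i^+$. The solution with the larger value of $g_i$ steps up. By monotonicity, $\delta_{i-1}(t)$ is nonzero and has sign $\sigma_i\varepsilon$.
\item If $i\in U$, the two up rates agree, so the point belongs to $\Pi_i^-$. The solution with the larger value of $g_i$ steps down. Hence $\delta_{i-1}(t)$ is nonzero and has sign $-\sigma_i\varepsilon$.
\end{itemize}
Set $\tau_i=\sigma_i$ for $i\notin U$ and $\tau_i=-\sigma_i$ for $i\in U$. The choice of $U$ gives $\tau_1\cdots\tau_n=-1$.

Say that a function \emph{has the pattern} $(\varepsilon,L)$ if it takes the strict signs $\varepsilon,-\varepsilon,\varepsilon,\ldots$ at some times $t_1<\cdots<t_L$. If $\delta_i$ has this pattern, these times lie in $L$ distinct excursions. The left endpoints of these excursions are increasing, and so are the right endpoints. In either reading direction, it follows that $\delta_{i-1}$ has the pattern $(\tau_i\varepsilon,L)$. After one turn around the loop, $\delta_i$ has the pattern $(-\varepsilon,L)$.

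Suppose that $\delta_i$ is not identically zero, and take $L\ge1$ maximal. Then $\delta_i$ has patterns of length $L$ starting with both signs. One of them starts with the sign opposite to that of the earliest excursion. Prepending a time from that excursion gives a pattern of length $L+1$, a contradiction. Thus $x=x'$, which proves \eqref{Z}.

\emph{Step 5: Conclusion.} Let $\nu(b)=\prod_i2^{-b_i-1}$, a probability mass function on $\N^n$. By \eqref{Z}, the function
\[
q=\nu(\beta(x))\prod_{i\in U}\hat p_i\prod_{i\notin U}p_i
\]
has integral at most one. Hence $\E[q/p]\le1$ for the stationary chain. Since $\pi(x(0))\le1$, this gives
\[
\E\Big[\nu(\beta(x))\prod_{i\in U}\frac{\hat p_i}{p_i}\Big]\le1 .
\]
Apply Jensen's inequality and use \eqref{ratio}. The terms $\log\mu_i(x_i(0))$ and $\log\mu_i(x_i(T))$ are integrable, because second moments are finite, and their means cancel by stationarity. With \eqref{wmean}, we obtain
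\[
T\sum_{i\in U}a_i(F_i-1)\ \ge\ \E\big[\log\nu(\beta(x))\big]=-\log 2\,\sum_{i=1}^n(m_i+1).
\]
Dividing by $T$ and letting $T\to\infty$ proves \eqref{parity}.
\end{proof}

\begin{remark}
The proof uses no linear noise approximation and no smoothness of the rates. The stationarity and moment assumptions hold, for example, when the $g_i$ are bounded and positive, since the chain is then irreducible and dominated by independent constant-rate birth--death processes. Thus Theorem~\ref{thm:jump} covers unit-birth rings of activating and repressing Hill functions with basal production, for all Hill coefficients. For $n=2$, and for positive loops, it overlaps with \cite{RKH,And1}. The new case is that of negative loops with $n\ge3$.
\end{remark}

\section{Examples}

Two exactly solvable networks illustrate Theorems~\ref{thm:ring} and~\ref{thm:graph}. First take the linear negative loop of \cite{SM} with $n=3$, unit decay rates, and $(c_1,c_2,c_3)=(4,1,\frac14)$. The solution of $AP+PA^{\T}+I=0$ is
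\[
P=\frac1{56}\begin{bmatrix}27&41&4\\41&192&104\\4&104&132\end{bmatrix},
\qquad\text{so}\qquad
(\Delta_1,\Delta_2,\Delta_3)=\Big(\frac1{27},-\frac{41}{48},-\frac{26}{33}\Big).
\]
One subsystem can therefore be attenuated even when all decay rates are equal. Each of the other two loses more damping than it gains.

Next take a negative loop of length three with one additional link, from subsystem $2$ to subsystem $1$:
\[
A=\begin{bmatrix}-2&-2&-1\\1&-\eta&0\\0&1&-\eta\end{bmatrix}.
\]
At $\eta=0$ the characteristic polynomial is $(s+1)(s^2+s+1)$, and the variances are $(\frac32,\frac32,\frac72)$. As $\eta\downarrow0$, the damping gains tend to $(-\frac53,\frac13,\frac17)$. Their sum is negative, as the whole-network inequality requires, but subsystems $2$ and $3$ are both attenuated. A single extra link is enough to break \eqref{pair}.

\section{Conclusion}

We have shown that noise tradeoffs in monotone cyclic networks hold pair by pair. With independent additive white noise, the damping gained by one subsystem is lost at least in full by every other subsystem. The pairwise bound is sharp at every network size when the remaining parameters are free. Among strongly connected graphs, only cycles limit all stable linear networks to one attenuated subsystem. For unit-birth reaction rings with monotone rates, reversing time in two species gives a pairwise inequality for Fano factors, so at most one species is sub-Poissonian. We have not determined the optimal pairwise curve for the jump process.

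\end{document}
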